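# Event-Triggered Cooperative Robust Practical Output Regulation under Arbitrary Compact Uncertainty: Solvability and Sampling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies event-triggered cooperative robust practical output regulation for general linear agents whose matrices, like those of the exosystem, depend on an unknown parameter in an arbitrary known compact set. The exosystem is neutrally stable, no agent has a zero transfer matrix, and the digraph is uniformly jointly connected, with known dwell time and connectivity period. The agents know their indices and share a clock. Each one measures only samples of the sum of its relative outputs. We show that every accuracy is attainable, with tolerance to sufficiently small perturbations, if and only if, for each parameter value, each agent is stabilizable and detectable and has solvable regulator equations. The inputs are piecewise constant, with a minimal inter-event time independent of the initial state. If some agent can be exponentially unstable, the least average sampling rate is of exact order $1/\ln(1/\nu)$ as the perturbation level $\nu$ tends to zero.

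## 1 Introduction

An event-triggered controller changes its input only when a prescribed condition calls for it. In a multi-agent system, a second resource is at stake as well, namely the measurements that an agent takes of its neighbors. Building on the distributed internal model of [2], Liu and Huang [1] solved the cooperative robust practical output regulation problem with piecewise constant inputs. Their theorem concerns single-input single-output minimum-phase agents with a common relative degree and positive high-frequency gains, a known exosystem, and a fixed digraph. Their triggering mechanism monitors the neighbors continuously, and they asked how sampling could replace this monitoring.

In this paper, we answer that question and replace the structural hypotheses of [1] by necessary and sufficient conditions.

Several later results relax individual features of [1]. For minimum-phase agents, [3] achieves exact regulation with a dynamic triggering mechanism. The adaptive design of [4] treats a class of uncertain agents with an unknown exosystem and needs no parameter bounds. Cooperative regulation with intermittent communication is studied in [5, 6]. Protocols based on relative outputs over time-varying networks are developed in [7], and [8] treats non-minimum-phase agents under disturbances of known frequencies. Recently, [9] showed that leader-following consensus over jointly connected networks is achievable for exponentially unstable agents with a common known model. To our knowledge, no earlier result covers arbitrary compact families of unstable non-minimum-phase agents that measure only relative outputs.

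Under the standing hypotheses listed in the abstract, our contributions are as follows.

First, it suffices that each agent could be regulated on its own if the parameter were known (Theorem 4.1). Zeros, relative degrees, control directions and exosystem frequencies may all be uncertain. The agents may be non-square, and no transmission zero condition is imposed.

Second, this condition is necessary if small persistent perturbations are to be tolerated (Theorem 4.2).

Third, nothing is monitored continuously. On a fixed digraph, the minimal time between samples can be prescribed at will. On a switching digraph, it is limited by the dwell time.

Finally, we determine the optimal order of the average sampling rate when some agent can be exponentially unstable, and give a power-law upper bound otherwise (Theorem 4.3).

The price is a nonlinear control law that needs a common clock and tolerates only small perturbations.

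Several ideas come from earlier work. Signaling through the plant goes back to [10, 11]; see also [12]. Periodic alternation of probing and control appears in [13], and nonuniform sampling that preserves observability in [14]. Flooding is a standard distributed algorithm [15], and comparison with a shifted previous plan is standard in predictive control [16]. The difficulty here is that the signaling channel is itself unknown: it switches at unknown times and carries free responses of arbitrary size.

*Notation.* $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_\infty$ is the supremum norm of a function. For vector- or matrix-valued functions on a finite set $\mathcal T$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\mathcal T}$ are the Euclidean inner product and norm of the array of all entries. The characteristic polynomial of $A$ is $\chi_A$, and $\imath$ is the imaginary unit.

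## 2 Problem formulation and preliminaries

The followers $i=1,\dots,N$ and the leader are
$$
\begin{aligned}
\dot x_i&=A_i(w)x_i+B_i(w)u_i+E_i(w)v+d_i, & y_i&=C_i(w)x_i,\\
\dot v&=S(w)v, & y_0&=F(w)v,
\end{aligned}\tag{1}
$$
where $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{n_u}$, $y_i\in\mathbb R^{n_y}$ and $v\in\mathbb R^{n_v}$. The matrices are known continuous functions of an unknown constant $w$ in a compact set $\mathbb W$. We consider trajectories with $v(t)\in\mathbb V$ for all $t\ge0$, where $\mathbb V$ is a compact neighborhood of the origin. Put $e_i=y_i-y_0$, $e=\mathrm{col}(e_1,\dots,e_N)$, $n=\max_i n_i$, and
$$
\lambda=\max\big(\{0\}\cup\{\operatorname{Re}s:\ s\text{ is an eigenvalue of some }A_i(w),\ w\in\mathbb W\}\big).
$$

The network is a piecewise constant, right-continuous digraph $\bar{\mathcal G}(t)$ on $\{0,\dots,N\}$. Let $\bar a_{ij}(t)=1$ if $(j,i)$ is an edge, and $\bar a_{ij}(t)=0$ otherwise. The virtual output of agent $i$ is
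$$
e_{vi}=\sum_{j=0}^N\bar a_{ij}(t)(y_i-y_j)=\sum_{j=1}^Nh_{ij}(t)e_j ,
$$
where $h_{ii}=\sum_{j\ne i}\bar a_{ij}$ and $h_{ij}=-\bar a_{ij}$ for $j\neq i$. Write $H=[h_{ij}]$. A sample at time $t$ returns $e_{vi}(t)+\mu_i(t)$. The perturbations $d_i$ and $\mu_i$ are arbitrary measurable signals of norm at most $\nu$.

In a *sampled distributed control law*, each agent determines its input and its next sampling instant from the time and its own past samples, by a deterministic rule. No controller states are exchanged, and an agent is not told who its neighbors are.

**Assumption 1.** For every $w\in\mathbb W$, the eigenvalues of $S(w)$ are semisimple and lie on the imaginary axis, and $C_i(sI-A_i)^{-1}B_i\not\equiv0$ for every $i$.

**Assumption 2.** For every $w\in\mathbb W$ and every $i$, $(A_i,B_i)$ is stabilizable, $(C_i,A_i)$ is detectable, and the regulator equations
$$
\Pi S=A_i\Pi+B_iU+E_i,\qquad C_i\Pi=F \tag{2}
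$$
have a solution $(\Pi,U)$.

**Assumption 3.** There are known $\tau_d\in(0,\infty]$ and $T_c>0$ such that every maximal interval of constancy of $\bar{\mathcal G}$ has length at least $\tau_d$, and the union of the digraphs over any $[t,t+T_c]$ contains a spanning tree rooted at node $0$.

**Problem 1.** Given $\epsilon>0$ and $\nu>0$, find a sampled distributed control law with the following properties, for all admissible $w$, $v$ and perturbations, all initial states, and all digraphs satisfying Assumption 3:

- **a)** all $x_i$ and $u_i$ exist and are bounded on $[0,\infty)$;
- **b)** $\limsup_{t\to\infty}\|e(t)\|\le\epsilon$;
- **c)** each $u_i$ is piecewise constant, and the times between its updates and between samples have a positive lower bound common to all trajectories.

**Remark 2.1.** Assumption 2 consists of the classical conditions for regulating a single known plant [17]. The solution of (2) need not be unique, continuous in $w$, or bounded on $\mathbb W$.

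**Lemma 2.1.** *Under Assumption 2:*

*(i) There are bounded gains $K_i(w)$ and $K_i^o(w)$ such that $A_i+B_iK_i$ and $A_i-K_i^oC_i$ are exponentially stable, uniformly in $w$, with some rate $a_0>0$.*

*(ii) For each $\eta\in(0,1]$ there are $M\ge1$, $\Pi_i(w)$ and $U_i(w)$ such that, with $\Delta_i=A_i\Pi_i+B_iU_i+E_i-\Pi_iS$,*
$$
\|\Delta_iv\|,\ \|(C_i\Pi_i-F)v\|\le\eta,\qquad \|\Pi_iv\|,\ \|U_iv\|\le M
$$
*for all $w\in\mathbb W$ and $v\in\mathbb V$.*

*Proof.* Stabilizing gains chosen at $w_0$ satisfy the same strict Lyapunov inequalities near $w_0$. An exact solution of (2) at $w_0$ has residuals at most $\eta$ near $w_0$. In each case, cover $\mathbb W$ by finitely many such neighborhoods. $\Box$

Let $\Omega=\{s\in\mathbb C:|s|\le\Lambda,\ \operatorname{Re}s\le\lambda\}$, with $\Lambda$ so large that $\Omega$ contains the spectra of all $A_i$, $A_i+B_iK_i$ and $S$. Let $\mathcal F_q$ be the set of real functions on $\mathbb R$, vector- or matrix-valued according to context, that satisfy $\pi(d/dt)f=0$ for some real monic polynomial $\pi$ of degree $q$ with all roots in $\Omega$. These sets are shift invariant, increase with $q$, and satisfy $\mathcal F_q+\mathcal F_{q'}\subset\mathcal F_{q+q'}$.

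For $\tau>0$, put $m=N(n+n_v)+n_v$, $D=25m^2\tau$, and
$$
\mathcal T=\{\tau+5m\tau(a+b\sqrt2):\ a,b=0,\dots,2m-1\}\subset[\tau,D-\tau].
$$
For integers $(a,b)\ne(0,0)$ with $|a|,|b|<2m$,
$$|a+b\sqrt2|=\frac{|a^2-2b^2|}{|a-b\sqrt2|}>\frac1{5m}.$$
Hence the $4m^2$ points of $\mathcal T$ are more than $\tau$ apart.

**Lemma 2.2.**

*(i) For each $q$ and $\ell>0$ there is $c$ such that $\sup_I\|\dot f\|\le c\sup_I\|f\|$ for all $f\in\mathcal F_q$ and all intervals $I$ of length at least $\ell$.*

*(ii) There is $c$ such that, for all $f\in\mathcal F_{2m}$ and $t\ge0$,*
$$\|f(t)\|+\|\dot f(t)\|\le c(1+t)^{2m}\mathrm e^{\lambda t}\|f\|_{\mathcal T}.$$

*(iii) A sequence in $\mathcal F_q$ that is bounded on a nondegenerate interval, or on $\mathcal T$ when $q\le2m$, has a subsequence converging locally uniformly to an element of $\mathcal F_q$.*

*Proof.* Suppose $f\in\mathcal F_{2m}$ vanishes on $\mathcal T$. Each entry of $f$ has the form $\psi^T\mathrm e^{\Phi t}\xi$, with $\Phi$ of order $2m$. By the Cayley–Hamilton theorem, every integer power of $\mathrm e^{5m\tau\Phi}$ is a linear combination of its powers $0,\dots,2m-1$. The same holds for $\mathrm e^{5\sqrt2m\tau\Phi}$. Thus $f$ vanishes on the dense set $\tau+5m\tau(\mathbb Z+\sqrt2\mathbb Z)$, and $f=0$.

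A function in $\mathcal F_q$ depends continuously on $\pi$ and on its jet $(f(0),\dots,f^{(q-1)}(0))$. The admissible polynomials and the unit jets form compact sets. On their product, $\sup_{[0,\ell]}\|f\|$ and, for $q\le2m$, $\|f\|_{\mathcal T}$ are continuous and positive. So the jet is bounded by a constant multiple of either quantity. With shift invariance this gives (iii). It also gives (i), since each point of $I$ lies in a subinterval of length $\ell$.

Finally, the Schur form bound of [18] shows that a $q\times q$ matrix with spectrum in $\Omega$ satisfies
$$
\|\mathrm e^{\Phi t}\|\le \mathrm e^{\lambda t}\sum_{k<q}(2\|\Phi\|t)^k/k!,\qquad t\ge0. \tag{3}
$$
Applying (3) to the companion matrix of $\pi$ gives (ii). $\Box$

For data $z$ on $\mathcal T$, let $\mathsf Ez$ be a fixed minimizer of $\|f-z\|_{\mathcal T}$ over $f\in\mathcal F_m$. It exists by (iii). For any $f\in\mathcal F_m$ we have $\|\mathsf Ez-f\|_{\mathcal T}\le2\|z-f\|_{\mathcal T}$. Therefore
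$$
\|(\mathsf Ez-f)(t)\|+\Big\|\tfrac{d}{dt}(\mathsf Ez-f)(t)\Big\|\le c(1+t)^{2m}\mathrm e^{\lambda t}\|z-f\|_{\mathcal T},\qquad t\geq 0. \tag{4}
$$
This extrapolation error does not depend on the amplitude of $f$.

## 3 The existing result

Reference [1] considers (1) with $n_u=n_y=1$, $\nu=0$, a known $S$, and agents in the normal form
$$
\begin{aligned}
\dot z_i&=A_{1i}z_i+A_{2i}y_i+E_{0i}v,\\
y_i^{(r)}&=A_{3i}z_i+\textstyle\sum_{s=1}^rc_{si}y_i^{(s-1)}+E_{ri}v+b_iu_i ,
\end{aligned}\tag{5}
$$
with coefficients depending on $w$.

**Theorem 3.1** ([1]). *Suppose that $S$ is neutrally stable, that $A_{1i}(w)$ is Hurwitz and $b_i(w)>0$ on $\mathbb W$, and that the digraph is fixed and has a spanning tree rooted at $0$. Then, for every $\epsilon>0$, properties a) and b) are achieved without Zeno behavior by a distributed event-triggered law with piecewise constant inputs, whose triggering mechanism monitors $e_{vi}(t)$ continuously.*

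**Remark 3.1.** The Rosenbrock matrix of (5) has determinant $\pm b_i\det(sI-A_{1i})$, which has no zero with $\operatorname{Re}s\ge0$. Hence the hypotheses of Theorem 3.1 imply Assumptions 1–3 with $\tau_d=\infty$.

## 4 Main Result

The law works in cycles. During each cycle, every agent follows an open-loop plan. Near the end of the cycle it adds small steps to this plan. These steps reveal the channel to the agents that observe it, and they carry data. The data let each agent predict its own error up to a scale factor and choose its next plan.

**Schedule.** Put
$$
n_t=N(N+1)(1+N+4m^2n_y),\qquad n_f=100m^2n_uN(n_t+2),
$$
and choose any $\tau>0$ with $n_f\tau\le\tau_d$. Time is divided as follows.

- A *block* is an interval $[t_0,t_0+D)$ in which every agent samples at $t_0+\mathcal T$.
- A *slot* consists of $n_u$ pairs of blocks.
- A *frame* consists of a pilot part of $N$ slots, a data part of $Nn_t$ slots, and a second pilot part of $N$ slots. Each agent owns one slot in each pilot part and $n_t$ data slots. The frame length is $D_f=n_f\tau/2\le\tau_d/2$.
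- A *round* consists of $\lceil T_c/D_f\rceil+4$ frames.
- The *learning phase* consists of $N+1$ rounds. Its length is denoted by $T_0$, and it contains $n_s=4m^2T_0/D$ sampling instants.

Cycle $k$ is $[kP,(k+1)P)$, where $P=L+T_0$ and $L\ge1$. In time measured from the start of the cycle, no sample is taken on $[0,L)$, and $[L,P)$ is the learning phase.

Let $\eta,\rho_*\in(0,1]$, take $M$ from Lemma 2.1, and put
$$
\kappa=\eta/M,\qquad\Theta=P^{2m}\mathrm e^{2\lambda P},\qquad\rho=\rho_*\Theta^{-3}.
$$
Until the end of the proof of Theorem 4.1, Assumptions 1–3 hold and $\nu\le\rho^2$.

Constants $c$ depend only on the family (1), $\mathbb V$, $\tau$ and $T_c$. Constants $\bar c$ may also depend on $\eta$. Neither kind depends on $L$, $\rho_*$, the cycle or the trajectory. "Small $\rho_*$" means $\rho_*\le1/\bar c$.

**Control law.** A *plan* is a function $p:[0,2P]\to\mathbb R^{n_u}$ that coincides

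- on $[0,L)$ with an element of $\mathcal F_{4(n+n_v)}$;
- on $[L,P)$ with an element of $\mathcal F_{n_v}$, and has norm at most $M$ there;
- on $[P,2P]$ with an element of $\mathcal F_{n+n_v}$.

Let $\mathcal U$ be the set of plans. Agent $i$ enters each cycle with a plan $p_i\in\mathcal U$, which is zero in the first cycle. On $[0,P)$ its command is $u_i^c=p_i+\rho s_i$.

The signal $s_i$ vanishes outside the slots owned by agent $i$. To *send* $\sigma\in\mathbb R$ in a slot, the agent sets $s_i=0$ on the first block of each pair. On the second block of the $a$th pair, it sets $s_i$ equal to $\sigma$ times the $a$th unit vector. In pilot slots it sends $1$.

Divide $[0,L)$ and every block into equal parts of length at most $\rho^2/\bar c_0$, and let $\mathcal C$ be the resulting $P$-periodic set of endpoints. The input and the event-triggered mechanism are
$$
\begin{aligned}
u_i(t)&=u_i^c(t_\ell^i),\qquad t\in[t_\ell^i,t_{\ell+1}^i),\quad t_0^i=0,\\
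t_{\ell+1}^i&=\inf\{t\in\mathcal C:\ t>t_\ell^i,\ \|u_i^c(t)-u_i^c(t_\ell^i)\|>\delta_i(t)\},
\end{aligned}\tag{6}
$$
where $\delta_i=\rho^2(1+\|p_i\|_\infty)$ on $[0,L)$ and $\delta_i=\rho^2$ on $[L,P)$.

Between consecutive points of $\mathcal C$, the signals $s_i$ and $\delta_i$ are constant. By Lemma 2.2(i), we can fix $\bar c_0$ so that $p_i$ varies there by at most $\delta_i$. Thus property c) holds, and
$$
\|u_i-u_i^c\|\le2\delta_i. \tag{7}
$$

**Reading a slot.** Consider the $a$th pair of blocks of a slot. Let $z$ and $z'$ be the samples of agent $i$ in these two blocks, regarded as data on $\mathcal T$. Its *reading* $R:\mathcal T\to\mathbb R^{n_y\times n_u}$ has $a$th column
$$
\rho^{-1}\big(z'(t)-(\mathsf Ez)(D+t)\big).
$$
Define
$$g_j(t)=\int_0^tC_j\mathrm e^{A_js}B_j\,ds\in\mathcal F_m,\qquad \gamma_j=\|g_j\|_{\mathcal T}.$$
By Assumption 1, Lemma 2.2(ii) and compactness, $0<\gamma_{\min}\le\gamma_j\le\gamma_{\max}$ for all $j$ and $w$.

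Let $R_j$ and $R_j'$ be the readings of agent $i$ in the two pilot slots of agent $j$. Agent $i$ *accepts* the frame if $\|R_j-R_j'\|_{\mathcal T}\le2c_1\rho$ for all $j=1,\dots,N$, where $c_1$ is given by the next lemma. It ignores all other frames.

**Lemma 4.1.** *There is a constant $c_1$ such that, if $16c_1\rho<\gamma_{\min}$, the following hold whatever the size of the states.*

*(i) If row $i$ of $H$ is constant during a slot in which agent $j$ sends $\sigma$, then $\|R-\sigma h_{ij}g_j\|_{\mathcal T}\le c_1\rho$.*

*(ii) Every frame without switching is accepted. In a frame accepted by agent $i$, row $i$ has a constant value $(h_{ij})_j$ on the data part, and $\|R_j-h_{ij}g_j\|_{\mathcal T}\le3c_1\rho$. In particular, $h_{ij}\ne0$ if and only if $\|R_j\|_{\mathcal T}>\gamma_{\min}/2$.*

*(iii) In an accepted frame with $h_{ij}\neq0$, a number $\sigma$ sent in a data slot of agent $j$ is decoded by $\hat\sigma=\langle R,R_j\rangle/\|R_j\|_{\mathcal T}^2$, with*
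$$|\hat\sigma-\sigma|\le2c_1\rho(1+3|\sigma|)/\gamma_{\min}.$$
*A value $\sigma\in\{0,1\}$ is therefore recovered exactly by rounding.*

*Proof.* (i) Start all agents from their actual states at the beginning of a pair of blocks, with inputs $p_l$ and no perturbations. Let $f$ be the resulting virtual output of agent $i$. If $\pi_l$ annihilates the middle piece of $p_l$, then $\chi_S\prod_l\chi_{A_l}\pi_l$ annihilates $f$. Hence $f\in\mathcal F_m$.

By linearity, (7) and $\nu\le\rho^2$, the samples $z$ differ from $f$ by at most $c\rho^2$. The samples $z'$ differ by at most $c\rho^2$ from the sum of $f(D+\cdot)$ and the $a$th column of $\rho\sigma h_{ij}g_j$. Now apply (4) and divide by $\rho$.

(ii) The first assertion follows from (i). A frame contains at most one switching instant. Suppose row $i$ changes in the interior of the data part. Then it is constant on each pilot part, and for some $j$ the two values of $h_{ij}$ differ by a nonzero integer. Hence
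$$\|R_j-R_j'\|_{\mathcal T}\ge\gamma_{\min}-2c_1\rho>2c_1\rho,$$
and the frame is rejected.

In an accepted frame, the row is therefore constant on the union of the data part and one pilot part. Applying (i) to that pilot part, and then the acceptance test, gives the bound.

(iii) By (i) and (ii), $\|R-\sigma R_j\|_{\mathcal T}\le c_1\rho(1+3|\sigma|)$. Apply the Cauchy–Schwarz inequality. $\Box$

**Records.** At the end of round $r$, agent $j$ creates the *record* $(j,r)$, which is a triple $(1,\mathbf h,\mathbf f)$. The first entry is a flag. The other entries are the following sums over the frames that agent $j$ accepted in this round:
$$
\mathbf h_j=\sum\|R_j\|_{\mathcal T},\qquad
\mathbf h_l=-\sum\|R_l\|_{\mathcal T}\ \ (l\ne j),\qquad
\mathbf f(t)=\sum(\mathsf Ez)(P-t_0+t),\ \ t\in\mathcal T .
$$
Here $z$ denotes the samples in the first block of the data part, and $t_0$ is the start of that block.

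Each agent keeps a *table* with one place for each of the $N(N+1)$ records. Empty places contain zeros, so a table consists of $n_t$ numbers. Tables are emptied at the start of each cycle.

In every frame of a round, each agent sends the table it held at the start of that round. At the end of the round it adds its new record. It also adds one copy of each missing record that was flagged in a table it decoded.

For the analysis, let $(\bar x_i,\bar e_i)$ be the *nominal trajectory* on $[0,2P]$. It starts from the actual state at the beginning of cycle $k$, with input $p_i$ and $d_i=0$. Let $\vartheta=1/4$ on $[0,P)$ and $\vartheta=1$ on $[P,2P]$, and define
$$
\mathcal J(f,p)=\sup_{0\le t\le 2P}\vartheta(t)\big(\|f(t)\|+\kappa\|p(t)\|\big),
$$
$$
J_k=\max_i\mathcal J(\bar e_i/\gamma_i,p_i),\qquad X_k=\max_i\|x_i(kP)\|,\qquad Z_k=1+J_k+X_k .
$$
Then
$$
\|\bar e_i\|_\infty\le4\gamma_{\max}J_k,\qquad\|p_i\|_\infty\le4J_k/\kappa. \tag{8}
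$$

Let $p_i^\flat$ and $e_i^\flat$ be the analytic continuations to $t\geq0$ of $p_i(P+t)$ and $\bar e_i(P+t)$, $t\in[-T_0,0)$. Thus $e_i^\flat$ is the error produced from the state $\bar x_i(P)$ by the input $p_i^\flat$. As in Lemma 4.1(i), all linear combinations of the $e_i^\flat$ lie in $\mathcal F_m$. Lemma 2.2(ii), applied from the last block of the learning phase, gives
$$
\|e_i^\flat\|_{\mathcal T}\le\bar cZ_k,\qquad\sup_{[0,2P]}\|p_i^\flat\|\le\bar c\,\Theta. \tag{9}
$$

**Lemma 4.2.** *For small $\rho_*$,*
$$
\|x_i-\bar x_i\|\le\bar c\rho Z_k\quad\text{on }[0,P]. \tag{10}
$$
*At the end of the cycle, agent $i$ can compute data $\psi_i$ and $\zeta_i$ on $\mathcal T$ such that*
$$
\|\psi_i-e_i^\flat/\gamma_i\|_{\mathcal T}\le\bar c\rho Z_k,\qquad
\|\zeta_i-g_i/\gamma_i\|_{\mathcal T}\le\bar c\rho. \tag{11}
$$

*Proof.* Let row $j$ of $H^r$ be the sum of the values of row $j$ of $H$ on the data parts of the frames accepted by agent $j$ in round $r$.

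*Step 1: accuracy of the records.* We show, by induction over the rounds, that (10) holds and that every copy of a record $(j,r)$ satisfies
$$
|\mathbf h_l-H^r_{jl}\gamma_l|\le\bar c\rho,\qquad
\Big\|\mathbf f-\sum_lH^r_{jl}e_l^\flat\Big\|_{\mathcal T}\le\bar c\rho Z_k. \tag{12}
$$
On $[0,L]$, the bounds (3), (7) and (8) give $\|x_i-\bar x_i\|\le\bar c\,\Theta\rho^2Z_k\le\bar c\rho Z_k$, and the tables are empty.

Suppose the claims hold at the start of a round. By (9) and (12), the entries $\mathbf h_l$ sent in this round are bounded by $\bar c$, and all numbers sent are bounded by $\bar cZ_k$. The added inputs are then at most $\bar c\rho Z_k$. The length of a round does not depend on $L$, so (10) extends through the round.

The new records satisfy (12) by Lemma 4.1(ii), (10) and (4). Newly decoded copies satisfy it by Lemma 4.1(iii). The constants increase only $N+1$ times.

*Step 2: $H^r$ is nonsingular.* Consider the window of length $T_c$ that begins $2D_f$ after the start of the round. Each time in this window belongs to an interval of length $2D_f\le\tau_d$ on which the digraph is constant. That interval lies in the round and contains a whole frame, which every agent accepts.

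Thus $H^r$ is the matrix associated with a weighted digraph that has a spanning tree rooted at $0$. Suppose $H^r\xi=0$ and $\max_j\xi_j>0$, and put $\xi_0=0$. Every neighbor of a maximizing node is again maximizing. Following the tree back to node $0$ gives a contradiction. The same argument applies to $-\xi$, so $\xi=0$.

*Step 3: a closed set of equations.* Every table has the following property. If it contains $(j,r)$ with $r\ge2$, then it contains $(j,r-1)$, and it contains $(l,r-1)$ for every $l$ with $H^r_{jl}\ne0$. This holds when $(j,r)$ is created, because agent $j$ has just merged the tables of these agents $l$. It is preserved when tables are merged.

Let $\mathcal K_r$ be the set of $j$ such that $(j,r)$ is in the final table of agent $i$. Then
$$
i\in\mathcal K_{N+1}\subset\dots\subset\mathcal K_1\subset\{1,\dots,N\}.
$$
Hence $\mathcal K_r=\mathcal K_{r-1}=:\mathcal K$ for some $r\ge2$. The agent takes the largest such $r$. By the property above, $H^r_{jl}=0$ for $j\in\mathcal K$ and $l\notin\mathcal K$. The principal submatrix $H^r_{\mathcal K}$ is therefore nonsingular. It belongs to a fixed finite set of integer matrices, so its inverse is uniformly bounded.

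*Step 4: the estimates.* Let $\hat H$ have as its rows the vectors $(\mathbf h_l)_{l\in\mathcal K}$ of the records $(j,r)$, $j\in\mathcal K$. By (12), $\hat H$ is within $\bar c\rho$ of $H^r_{\mathcal K}\operatorname{diag}(\gamma_l)_{l\in\mathcal K}$. So $\|\hat H^{-1}\|\le\bar c$ for small $\rho_*$.

The agent solves $\sum_{l\in\mathcal K}\hat H_{jl}\psi_l=\mathbf f^{(j,r)}$, $j\in\mathcal K$, and keeps $\psi_i$. By (9) and (12), the functions $e_l^\flat/\gamma_l$ satisfy these equations up to $\bar c\rho Z_k$. This proves the first bound in (11).

Since $H^r_{ii}\ge1$, some accepted frame has $h_{ii}\ge1$. The agent recognizes such a frame by Lemma 4.1(ii) and sets $\zeta_i=R_i/\|R_i\|_{\mathcal T}$. The same lemma gives the second bound. $\Box$

**Choice of the next plan.** Agent $i$ forms the predictor
$$
\hat e_i[p](t)=(\mathsf E\psi_i)(t)+\int_0^t(\mathsf E\zeta_i)'(t-s)\big(p(s)-p_i^\flat(s)\big)\,ds,
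$$
where the prime denotes the derivative, and selects
$$
p_i^+\in\arg\min_{p\in\mathcal U}\mathcal J(\hat e_i[p],p). \tag{13}
$$
The cost is continuous in the supremum norm and is at least $\kappa\|p\|_\infty/4$. A minimizer therefore exists by Lemma 2.2(iii). This completes the definition of the law.

**Proposition 4.1.** *Let $Y_k=\max_i\sup_{[P,2P]}\|\bar x_i\|$. There is $c_2\ge1$, independent of $\eta$, $L$ and $\rho_*$, such that, for small $\rho_*$,*
$$
\|\bar x_i(t)\|\le c_2\big(\mathrm e^{-a_0t}X_k+J_k/\kappa+1\big),\qquad t\in[0,2P], \tag{14}
$$
$$
J_{k+1}\le\tfrac14J_k+c_2\Big(\eta+\frac{Y_k+M}{L}\Big)+\bar c\rho_*Z_k. \tag{15}
$$

*Proof.* We omit the index $i$ on the matrices and nominal trajectories. Write the nominal dynamics as
$$
\dot{\bar x}=(A-K^oC)\bar x+Bp_i+Ev+K^o(\bar e+Fv).
$$
Then (14) follows from (8) and $\kappa\le1$.

To prove (15), measure time from the start of cycle $k+1$. Let $e[p]$ be the unperturbed error produced from the state $\bar x(P)$ by the input $p$, and put $J^0(p)=\mathcal J(e[p]/\gamma_i,p)$.

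*Step 1: a comparison plan.* Let $x^\circ$, $u^\circ$ and $e^\circ$ denote $\bar x(P+\cdot)$, $p_i(P+\cdot)$ and $\bar e(P+\cdot)$. With $\varphi(t)=\max\{0,1-t/L\}$, put
$$
x_b=\varphi x^\circ+(1-\varphi)\Pi v,\qquad u_b=\varphi u^\circ+(1-\varphi)Uv,
$$
where the terms containing $\varphi$ are zero for $t\ge L$. Let $\varsigma=0$ on $[L,P)$ and $\varsigma=1$ elsewhere. Define $p^*=u_b+\varsigma K\xi$, where
$$
\dot\xi=(A+\varsigma BK)\xi-\dot\varphi\,(x^\circ-\Pi v)+(1-\varphi)\Delta v,\qquad\xi(0)=0 .
$$
Differentiation shows that $x_b+\xi$ is the state produced by $p^*$ from $\bar x(P)$.

We check that $p^*\in\mathcal U$.

- On $[0,L)$, if $\pi$ annihilates $u^\circ$, then $\pi^2\chi_A\chi_S^2\chi_{A+BK}$ annihilates $p^*$. Its degree is at most $4(n+n_v)$.
- On $[L,P)$, $p^*=Uv$, which lies in $\mathcal F_{n_v}$ and has norm at most $M$.
- On $[P,2P]$, $p^*$ is annihilated by $\chi_S\chi_{A+BK}$.

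The function $\varsigma$ vanishes only on one interval of length $T_0$. Hence the transition matrix of $A+\varsigma BK$ is bounded by $c\,\mathrm e^{-a_0(t-s)}$, and
$$\|\xi\|_\infty\le c\big(\eta+(Y_k+M)/L\big).$$
Moreover,
$$
e[p^*]=\varphi e^\circ+(1-\varphi)(C\Pi-F)v+C\xi .
$$
Where $\varphi\ne0$, the new weight is $1/4$, whereas the old weight was $1$, so that $\|e^\circ\|/\gamma_i+\kappa\|u^\circ\|\le J_k$. Since $\kappa M=\eta$, we obtain
$$
J^0(p^*)\le\tfrac14J_k+c_2\big(\eta+(Y_k+M)/L\big)\le\bar cZ_k. \tag{16}
$$

*Step 2: the selected plan.* By linearity,
$$e[p](t)=e_i^\flat(t)+\int_0^t\dot g_i(t-s)\big(p(s)-p_i^\flat(s)\big)ds.$$
From (4), (9), (11) and $P\le\Theta$,
$$
\|\hat e_i[p]-e[p]/\gamma_i\|_\infty\le\bar c\,\Theta\rho Z_k+\bar cP\Theta\rho(\|p\|_\infty+\Theta)\le\bar c\rho_*(Z_k+\|p\|_\infty).
$$
Since $\|p\|_\infty\le4J^0(p)/\kappa$, the cost in (13) differs from $J^0(p)$ by at most $\varrho(Z_k+J^0(p))$, where $\varrho=\bar c\rho_*\le1/2$. Minimality of $p_i^+$ gives
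$$
(1-\varrho)J^0(p_i^+)\le(1+\varrho)J^0(p^*)+2\varrho Z_k .
$$
By (16), it follows that $J^0(p_i^+)\le J^0(p^*)+\bar c\rho_*Z_k$.

Finally, replace the initial state $\bar x(P)$ by the actual state. By (3) and (10), this changes the cost by at most $\bar c\,\Theta\rho Z_k\le\bar c\rho_*Z_k$. This proves (15). $\Box$

**Theorem 4.1.** *Let Assumptions 1–3 hold, and let $\tau>0$ satisfy $n_f\tau\le\tau_d$, which is no restriction for a fixed digraph. For every $\epsilon>0$ there are $\eta$, $\rho_*$ and $L_*$ such that, for every $L\ge L_*$, the law above solves Problem 1 whenever*
$$
\nu\le\rho_*^2P^{-12m}\mathrm e^{-12\lambda P},\qquad P=L+T_0. \tag{17}
$$
*Each agent takes $n_s$ samples per period $P$, at least $\tau$ apart. The numbers $n_s$ and $T_0$ depend only on $N$, the dimensions, $\tau$ and $T_c$.*

*Proof.* Condition (17) is $\nu\le\rho^2$. Since $c_2$ does not depend on $\eta$, we may choose, in this order,
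$$
\eta=\min\Big\{1,\frac{\epsilon}{61c_2\sqrt N\gamma_{\max}}\Big\},\qquad
\beta=\frac{\kappa}{8c_2},\qquad
L_*=\max\Big\{\frac{c_2}{\beta},\frac{\ln(4c_2)}{a_0}\Big\}.
$$
Let $Q_k=J_k+\beta X_k$. By (10), $X_{k+1}\le Y_k+\bar c\rho_*Z_k$. Together with (15) and $c_2/L\le\beta$, this yields
$$
Q_{k+1}\le\tfrac14J_k+2\beta Y_k+c_2\eta+\beta M+\bar c\rho_*Z_k .
$$
By (14), $2\beta Y_k\le\frac12\beta X_k+\frac14J_k+\frac14\kappa$. Also $\beta M+\kappa/4\le\eta$. Hence
$$
Q_{k+1}\le\tfrac12Q_k+2c_2\eta+\bar c\rho_*Z_k .
$$
Fix $\rho_*$ so small that all the preceding results apply and that $\bar c\rho_*\le\beta/4$ for the constants in this proof. This choice does not depend on $L$. Since $Z_k\le1+Q_k/\beta$, we have $\bar c\rho_*Z_k\le\eta+Q_k/4$. Therefore
$$
Q_{k+1}\le\tfrac34Q_k+3c_2\eta,\qquad Q_k\le(3/4)^kQ_0+12c_2\eta .
$$
Thus $Z_k$ is bounded. By (7)–(10), (12) and (14), the states, inputs, plans and tables are bounded, which gives a).

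During cycle $k$, (10) gives
$$
\|e_i(t)\|/\gamma_i\le4J_k+\bar c\rho_*Z_k\le5Q_k+\eta\le5(3/4)^kQ_0+61c_2\eta .
$$
The choice of $\eta$ now gives b). Property c) and the statements on sampling hold by construction. $\Box$

The next result shows that Assumption 2 cannot be weakened.

**Theorem 4.2.** *Under Assumptions 1 and 3, the following are equivalent:*

*(i) for every $\epsilon>0$ there is $\nu>0$ for which Problem 1 is solvable;*

*(ii) Assumption 2 holds.*

*Proof.* Theorem 4.1 shows that (ii) implies (i). Assume (i), and fix $w$, $i$ and an admissible digraph.

*Stabilizability.* Suppose a unit vector $\xi$ satisfies $\xi^*A_i=(\alpha+\imath\omega)\xi^*$ and $\xi^*B_i=0$, with $\alpha\ge0$. Take $v=0$ and $x_i(0)=0$. Whatever the input, the complex disturbance $\nu\mathrm e^{\imath\omega t}\xi$ gives
$$\xi^*x_i(t)=\nu\mathrm e^{\imath\omega t}\int_0^t\mathrm e^{\alpha s}ds,$$
which is unbounded. By linearity, its real or its imaginary part is an admissible disturbance that violates a).

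*Detectability.* Suppose a unit vector $\xi$ satisfies $A_i\xi=(\alpha+\imath\omega)\xi$ and $C_i\xi=0$, with $\alpha\ge0$. The real or the imaginary part of $\nu\mathrm e^{\imath\omega t}\xi$ produces an unbounded response in $\ker C_i$. Adding this response to an unperturbed closed-loop trajectory changes no sample and no input. This again violates a).

*Regulator equations.* Let $S\xi=\imath\omega\xi$, with $\xi$ real if $\omega=0$. Scale $\xi$ so that $v(t)=\operatorname{Re}(\mathrm e^{\imath\omega t}\xi)$ stays in $\mathbb V$, and take an unperturbed closed-loop trajectory. Along some sequence $T\to\infty$, the means $T^{-1}\int_0^T\mathrm e^{-\imath\omega t}(\cdot)\,dt$ of $x_i$, $u_i$ and $v$ converge to limits $\hat x$, $\hat u$ and $\theta\xi$. Here $\theta=1$ if $\omega=0$, and $\theta=1/2$ otherwise. Integration by parts and b) give
$$
(A_i-\imath\omega I)\hat x+B_i\hat u=-\theta E_i\xi,\qquad\|C_i\hat x-\theta F\xi\|\le\epsilon .
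$$
Since $\epsilon$ is arbitrary and the range of a matrix is closed, these equations have an exact solution. Solving them on an eigenbasis of $S$ gives a complex solution of (2). Its real part is a real solution. $\Box$

**Remark 4.1.** Uniform joint connectivity cannot be dropped in general. Take $\dot y_i=u_i+d_i$ and $y_0=0$, and suppose the connectivity condition fails for every $T_c$. Then there are disjoint windows, of lengths $T\to\infty$, on each of which some nonempty set of followers has no neighbor outside itself. A common disturbance $\pm\nu$ on this set changes neither its samples nor its inputs during the window. It shifts the outputs of the set by $\pm\nu T$. A suitable sign in each window makes the state unbounded.

It remains to ask how rarely the neighbors can be sampled. The *sampling rate* of a law is the supremum, over all agents and admissible trajectories, of
$$\limsup_{t\to\infty}\frac{\text{number of samples in }[0,t]}{t}.$$
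Let $\mathcal R(\epsilon,\nu)$ be its infimum over all laws that solve Problem 1, including those that choose their sampling instants adaptively.

**Theorem 4.3.** *Let Assumptions 1–3 hold, and fix $\epsilon>0$ and $\tau$ as in Theorem 4.1. If $\lambda>0$, then*
$$
\lambda\le\liminf_{\nu\downarrow0}\mathcal R(\epsilon,\nu)\ln\frac1\nu\le\limsup_{\nu\downarrow0}\mathcal R(\epsilon,\nu)\ln\frac1\nu\le12n_s\lambda .
$$
*If $\lambda=0$, then $\mathcal R(\epsilon,\nu)=O(\nu^{1/(12m)})$ as $\nu\downarrow0$.*

*Proof.* For small $\nu$, choose $P\geq L_*+T_0$ so that (17) is an equality. The law of Theorem 4.1 has rate $n_s/P$. If $\lambda>0$, then $P\sim\ln(1/\nu)/(12\lambda)$. If $\lambda=0$, then $P=(\rho_*^2/\nu)^{1/(12m)}$. This proves both upper bounds.

The lower bound uses the growth of undetected disturbances, as in data-rate arguments [19]. Choose $w$, $i$ and a unit vector $\xi$ with $A_i\xi=(\lambda+\imath\omega)\xi$. By detectability, $C_i\xi\ne0$. We may therefore choose the phase of $\xi$ so that $c_3=\|C_i\operatorname{Re}\xi\|>0$. Put
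$$
G=\lambda^{-1}\ln\Big(1+\frac{2\lambda\epsilon}{c_3\nu}\Big).
$$
On $[0,G]$, the disturbance $d^*(t)=\nu\operatorname{Re}(\mathrm e^{\imath\omega(t-G)}\xi)$ contributes to $y_i(G)$ a vector of norm $c_3\nu(\mathrm e^{\lambda G}-1)/\lambda=2\epsilon$.

Given any law solving Problem 1, construct $d_i$ successively on the intervals $(kG,(k+1)G)$, with all other perturbations zero. The past up to $kG$ determines whether agent $i$ samples in this interval. If it does, take $d_i=0$. If it does not, its input on the interval is already determined. One of the choices $d_i=\pm d^*(\cdot-kG)$ then gives $\|e_i((k+1)G)\|\ge2\epsilon$, and we make that choice.

By b), the second case occurs only finitely often. Hence $\mathcal R(\epsilon,\nu)\ge1/G$, and $G\sim\ln(1/\nu)/\lambda$. $\Box$

**Remark 4.2.** By Remark 3.1, Theorem 4.1 covers every system treated in [1], and it uses only samples of the signal monitored there. Its minimal inter-event time is global, whereas the bound in [1] depends on a bound for the initial state. The lower bound in Theorem 4.3 holds even if $w$ and the digraph are known. When $\lambda>0$, uncertainty and switching thus cost only a constant factor in the worst-case sampling rate as $\nu\downarrow0$, and this factor does not depend on $\epsilon$.

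**Remark 4.3.** The law establishes solvability and is not tuned for practice. It needs a common clock and the solution of nonconvex finite-dimensional minimization problems. The number $n_s$ is large, and $\rho_*$ comes from compactness arguments. Unlike [3], we do not obtain exact convergence. Unlike [4], we need the sets $\mathbb W$ and $\mathbb V$, as does [1].

## 5 Example

The following examples are verified analytically; no simulation is reported. Let $N=2$, with
$$
\dot x_1=a_1x_1+b_1u_1+E_1v+d_1,\qquad y_1=x_1,
$$
$$
\dot x_2=\begin{bmatrix}0&1\\a_2&a_2-1\end{bmatrix}x_2+\begin{bmatrix}0\\b_2\end{bmatrix}u_2+E_2v+d_2,\qquad y_2=\begin{bmatrix}1&-\theta\end{bmatrix}x_2 .
$$
Here $a_i\in[1,2]$, $1\le|b_i|\le2$, $\theta\in[-1,1/3]$, and the $E_i$ range over compact sets. The leader is a harmonic oscillator whose frequency is unknown in $[1,2]$. The digraph has one edge at a time. It cycles through $(0,1)$, $(2,1)$ and $(1,2)$, holding each for one time unit, so $\tau_d=1$ and $T_c=3$.

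The second agent is controllable and has transfer function
$$\frac{b_2(1-\theta s)}{(s-a_2)(s+1)}.$$
Its zero, when present, lies in $(-\infty,-1]\cup[3,\infty)$. It neither cancels the unstable pole nor lies on the imaginary axis. Assumptions 1–3 therefore hold, with $\lambda=2$. Every accuracy is attainable for small $\nu$, and the least sampling rate is of order $1/\ln(1/\nu)$.

Theorem 3.1 does not apply to this system. The control directions and the leader frequency are unknown, the relative degree changes at $\theta=0$, the zero is unstable for $\theta>0$, and the digraph is never connected.

High static gain does not overcome this switching, even for the known agents $\dot y_i=y_i+u_i$ with $y_0=0$. Take $u_i=-Ke_{vi}$ with $K\ge0$, and put $q=\mathrm e^{-K}$. The transition matrix over one period is
$$
\mathrm e^3\begin{bmatrix}q^2&1-q\\(1-q)q^2&1-q+q^2\end{bmatrix}.
$$
This matrix is nonnegative and has a diagonal entry of at least $3\mathrm e^3/4$. Its spectral radius therefore exceeds one for every $K\ge0$.

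Finally, consider a minimal realization of $(s+\theta)/((s-2)(s+1))$ with $\theta\in[0,1/2]$, $S=0$, $E=0$ and $F=\sqrt\theta$. Equations (2) give $U=-2/\sqrt\theta$ for $\theta>0$, and they have the zero solution at $\theta=0$. The transmission zero condition fails at $\theta=0$, and the exact steady-state input is unbounded on $\mathbb W$. Theorem 4.1 still applies.

## 6 Conclusion

Under Assumptions 1 and 3, and with a common clock, event-triggered cooperative practical regulation that tolerates small perturbations is possible over a compact uncertainty set exactly when each agent satisfies the classical regulation conditions at each parameter value. Samples of the virtual outputs suffice. When some agent can be exponentially unstable, their least average rate is of order $1/\ln(1/\nu)$. The sharp constant in this rate and a design without a common clock remain open.
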